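\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\imp}{\rightarrow}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\dep}{\operatorname{dp}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\fs}{\operatorname{split}}
\newcommand{\rs}{\operatorname{rsplit}}
\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\rfl}{\mathrm{ref}}
\newcommand{\irr}{\mathrm{irr}}

\begin{document}

\title{On the Completeness of Deep Reflexive Splitting for\\ Constrained Atoms and Overlap-Acyclic Tree Automata}
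\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teucke, Voigt and Weidenbach observed that a clause set with only infinite models may acquire a finite model when a relation is split into its reflexive and its irreflexive part. They asked for a completeness result for this approach. We give one for finite clause sets without equality. To this end we extend their transformation to computable, satisfiability-preserving splittings that distinguish the occurrences of a symbol by the symbols and equalities found below it, down to a given depth. Splitting the predicate symbols yields a finite model at some depth if and only if the clause set has a Herbrand model described by possibly non-linear atoms with equational and membership constraints. Our main result concerns splitting the function symbols as well. Suppose that a Herbrand model is recognized by a deterministic and complete tree automaton with $n$ states, arbitrary disequality tests, and equality tests that do not overlap cyclically. Then every sufficiently deep splitting has a model with $n+1$ elements. These automata have decidable clause evaluation. They subsume monadic shallow linear Horn clause sets, non-linear constrained atoms, automata with tests between brothers, and deterministic complete reduction automata. Without the condition on overlaps, no sound and effective method is complete.
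\end{abstract}

\section{Introduction}\label{sec:intro}

A procedure that builds a model of a first-order clause set has to describe it by finite means. For Herbrand models, the descriptions considered in this paper fall into four groups:
\begin{enumerate}[label=(\arabic*)]
\item recursive but linear descriptions, such as tree automata and monadic shallow linear Horn (MSLH) clause sets \cite{tata,TW15,TVW19}; \label{g1}
\item non-linear descriptions without recursion, such as sets of atoms, implicit generalizations, and atoms with disequality constraints \cite{FL96,CLP04,FP07,AW15}; \label{g2}
\item non-linear atoms with membership constraints, where subterms are compared near the root only and the recursion is linear \cite{CD94,Pel97}; \label{g3}
\item tree automata that compare subterms during the recursion, as developed in the theory of rewriting \cite{BT92,DCC95,CCCDJ94}. \label{g4}
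\end{enumerate}
Teucke, Voigt and Weidenbach \cite{TVW19} proved the finite model property for group~\ref{g1} and for the linear parts of groups~\ref{g2} and~\ref{g3}. Such descriptions can therefore be found by a finite model finder \cite{CS03}, but they are of no direct use for clause sets that have only infinite models. The same obstacle arises when finite model finders are used to infer program invariants over algebraic data types \cite{KMF21}.

The authors of \cite{TVW19} also found a way around the obstacle. Their \emph{reflexive relation splitting} replaces a binary predicate $R$ by $R_\rfl$ for equal and $R_\irr$ for different arguments. This preserves satisfiability, and it turns some clause sets without finite models into clause sets with finite models. They close with two remarks. First, Peltier's reduction to finite satisfiability \cite{Pel09} is complete for the models given by tuple tree automata, whereas no completeness result was available for their own approach. Second, none of the formalisms they compare is superior to the others, since MSLH clause sets lack non-linearity and sets of atoms lack recursion. We address both remarks.

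For every sufficiently large depth $d$ we define two clause sets that are equisatisfiable with a given clause set $N$. In $\rs_d(N)$, each predicate symbol is split according to the symbols and equalities in the top $d$ levels of the atom. In $\fs_d(N)$, the function symbols are split in the same way, and one monadic guard predicate is added. Both sets are computed from $N$ and $d$ alone.

Our main contribution is Theorem~\ref{thm:main}. Suppose that $N$ has a Herbrand model recognized by a deterministic and complete tree automaton with equality and disequality tests, and that the automaton is \emph{overlap-acyclic}. Roughly, this means that an equality test may look through a node at which another equality test is made, but not in a cycle. If the automaton has $n$ states, then $\fs_d(N)$ has a model with $n+1$ elements for all large $d$, and the Herbrand model can be read off from it. Overlap-acyclic automata cover groups~\ref{g1} to~\ref{g3} and the deterministic and complete automata of the classes cited under~\ref{g4}. So all these formalisms have the finite model property \emph{up to splitting}.

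Our second contribution, Theorem~\ref{thm:rel}, gives the exact power of splitting relations only. Some $\rs_d(N)$ has a finite model if and only if $N$ has a Herbrand model of group~\ref{g3}.

The following clause set $N_0$ over a constant $c$ and a binary function $f$ illustrates both results.
\[
\begin{array}{c}
E(x,x),\qquad \neg E(c,f(x,y)),\qquad \neg E(f(x,y),c),\\[2pt]
E(f(x,y),f(x',y'))\imp E(x,x'),\qquad E(f(x,y),f(x',y'))\imp E(y,y'),\\[2pt]
P(c),\qquad P(x)\imp P(f(x,x)),\qquad P(f(x,y))\imp P(x),\qquad P(f(x,y))\imp E(x,y)
\end{array}
\]
In its only Herbrand model, $E$ is the identity and $P$ is the set of perfect binary trees. Neither $N_0$ nor any $\rs_d(N_0)$ has a finite model, see Proposition~\ref{prop:strict}. Now split $f$ as well as $E$, instantiating only as far as this example requires. The last three clauses become
\[
\begin{array}{c}
P(x)\imp P(f_\rfl(x,x)),\qquad P(f_\rfl(x,x))\imp P(x),\qquad P(f_\irr(x,y))\imp P(x),\\[2pt]
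P(f_\rfl(x,x))\imp E_\rfl(x,x),\qquad P(f_\irr(x,y))\imp E_\irr(x,y).
\end{array}
\]
The split set has a model on $\{0,1\}$. Take $c=1$, $f_\rfl(a,b)=a$, $f_\irr(a,b)=0$ and $P=\{1\}$, and let $E_\rfl$ be full and $E_\irr$ be empty.

The difficulty in the general case is that a split clause does not force the arguments of $f_\irr$ to differ. A finite model must therefore satisfy it under assignments that correspond to no ground instance. We admit a state at a term only if the term satisfies every disjunction of local equations that is valid for that state. This invariant has a finite description. It also allows us to turn an assignment into a true ground instance by replacing subterms one at a time.

Both steps have predecessors. M\"uller-Olm, R\"uthing and Seidl \cite{MRS05} use positive combinations of Herbrand equalities as invariants of programs with disequality guards. Replacing subterms without creating new equalities is the core of the pumping arguments for constrained automata \cite{DCC95,CCCDJ94,CJ03,GG13}. Those arguments decide properties of a given automaton. Here the automaton is unknown, and the point is that a finite model finder can discover one in a clause set that does not depend on it.

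Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:form} introduces the formalisms and Section~\ref{sec:split} the splittings. The two completeness theorems are proved in Section~\ref{sec:fin}. Section~\ref{sec:find} derives a model finding procedure and shows its limits, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We work in first-order logic without equality, over a fixed finite signature with at least one constant. Clause sets are finite, and variables in clauses are universally quantified. A \emph{Herbrand interpretation} is a set of ground atoms. An \emph{expression} is a ground term or a ground atom.

Positions are words over the positive integers. The root position is $\epsilon$, and $e|_p$ is the subexpression of $e$ at $p$. The \emph{height} of an expression is the greatest length of one of its positions. For a clause set $N$, the number $\dep(N)$ is the greatest length of a position in one of its atoms.

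Let $p,p'$ be positions and $s$ a ground term. An expression $e$ \emph{satisfies} $p\approx p'$ if both are positions of $e$ and $e|_p=e|_{p'}$. It satisfies $p\approx s$ if $p$ is a position of $e$ and $e|_p=s$. It \emph{violates} the equations that it does not satisfy, and it satisfies $p\not\approx p'$ if it violates $p\approx p'$.

For $d\geq1$, the \emph{$d$-type} $\tp_d(e)$ consists of the symbols of $e$ at the positions of length less than $d$, and of the equations $p\approx p'$ with $|p|,|p'|\leq d$ that $e$ satisfies. There are finitely many $d$-types. For example, the $1$-type of $R(s,t)$ records the symbol $R$ and whether $s=t$. The $d$-type determines whether $p\approx s$ is satisfied, provided that $|p|$ plus the height of $s$ is less than $d$.

A \emph{finite algebra} interprets the function symbols over a finite set, so that every ground term has a \emph{value}. It is the same thing as the transition table of a deterministic and complete tree automaton. A set of ground terms is \emph{regular} if membership in it depends only on the value in some finite algebra.

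\section{Model Representation Formalisms}\label{sec:form}

A \emph{constrained atom} consists of an atom $A$ and a Boolean combination of conditions of the forms
\[
s=t,\qquad s\text{ is an instance of }w,\qquad s\in L.
\]
Here $s$ and $t$ are terms over the variables of $A$, $w$ is any term, and $L$ is regular. No linearity is required. The constrained atom denotes the ground instances $A\sigma$ for which $\sigma$ meets the constraint. Following the terminology of \cite{CLP04,TVW19}, we call a finite Boolean combination of such sets a \emph{CARM}. This includes finite sets of implicit generalizations, of atoms with disequality constraints, and of atoms with membership constraints. It also includes the minimal models of satisfiable MSLH clause sets, whose predicates are regular \cite[Section~3]{TVW19}.

\begin{lemma}\label{lem:local}
A Herbrand interpretation is a CARM if and only if there are $k\geq1$ and a finite algebra such that the truth of a ground atom depends only on its $k$-type and on the values of its arguments.
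\end{lemma}
\begin{proof}
For the ``only if'' direction it suffices to treat one constrained atom, because we can form products of algebras. In an instance $A\sigma$, each $x\sigma$ is the subterm at a fixed position. Being an instance of $A$, and the conditions of the first two forms, therefore decompose into finitely many statements about symbols at fixed positions and equalities between subterms at fixed positions. For large $k$, the $k$-type decides them. A condition $s\sigma\in L$ is decided by the values of the $x\sigma$ in an algebra for $L$. Let the new value of a term list these old values for its subterms at all positions of length less than $k$. The new value is again computed by a finite algebra.

Conversely, a $k$-type is expressed by the linear atom that has the prescribed symbols and has variables at the positions of length $k$, together with equations and negated equations between its subterms. The values of the arguments are expressed by membership conditions.
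\end{proof}

Next we allow comparisons inside the recursion, as in \cite[Chapter~4]{tata}. An \emph{automaton} $\cA$ has a finite set $Q$ of states, some of them accepting, and a finite list of rules
\[
f(q_1,\ldots,q_m)\xrightarrow{\;\gamma\;}q .
\]
Here $f$ is a function or predicate symbol, $q$ is the \emph{target}, and $\gamma$ is a finite set of \emph{equality tests} $p\approx p'$ and \emph{disequality tests} $p\not\approx p'$ on non-empty positions. By this rule, an expression $f(t_1,\ldots,t_m)$ \emph{reaches} $q$ if each $t_i$ reaches $q_i$ and the expression satisfies all tests in $\gamma$. Throughout the paper, automata are \emph{deterministic and complete}: every expression $e$ reaches exactly one state $\chi(e)$. The Herbrand interpretation $\cI(\cA)$ consists of the ground atoms whose state is accepting.

Let $r$ and $r'$ be rules for function symbols. We say that $r$ \emph{overlaps} $r'$ if there are rules $r=r_0,r_1,\ldots,r_j=r'$ for function symbols, with $j\geq1$, and a position $i_1\cdots i_j$ such that
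\begin{itemize}
\item $i_1\cdots i_j$ is a proper prefix of a position in an equality test of $r$, and
\item for $1\leq l\leq j$, the target of $r_l$ is the $i_l$-th argument state of $r_{l-1}$.
\end{itemize}
Thus $r'$ may be used at a node that an equality test of $r$ passes through. The automaton is \emph{overlap-acyclic} if this relation on its rules has no cycle. The condition is syntactic. It restricts neither the disequality tests nor the rules for predicate symbols.

\begin{proposition}\label{prop:classes}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every CARM is $\cI(\cA)$ for an overlap-acyclic automaton $\cA$.
\item An automaton is overlap-acyclic if its states can be partially ordered as follows. In every rule for a function symbol the target is at least as large as each argument state, and it is strictly larger if the rule has an equality test with a position of length at least two.
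\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $k$ and the algebra from Lemma~\ref{lem:local}. Let the state of a term consist of its value and its symbols at the positions of length less than $k$. This needs no tests, so there are no overlaps. For each predicate symbol, each tuple of these states, and each complete choice of tests on the positions of length at most $k$, add one rule with an accepting or a rejecting target, as appropriate.

(b) If $r$ overlaps $r'$, then the target of $r$ is strictly larger than the target of $r'$.
\end{proof}

Part~(b) covers the deterministic and complete automata with tests between brothers \cite{BT92}, reduction automata \cite{DCC95}, and generalized reduction automata \cite{CCCDJ94}. In particular, the perfect binary trees are representable, and so are the ground normal forms of any finite rewrite system, left-linear or not \cite{DCC95}. Overlap-acyclicity allows more than the condition in~(b), since a branch may carry any number of deep equality tests.

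\begin{example}
The minimal model of $P(c)$ and $P(x)\imp P(f(g(x),x))$ is obtained from the rules
\[
c\imp q,\qquad g(q)\imp q',\qquad f(q',q)\xrightarrow{11\approx2}q,\qquad f(q',q)\xrightarrow{11\not\approx2}q'',
\]
where all other left-hand sides over $f$ and $g$ have target $q''$, and $P$ holds for the state $q$. The third rule overlaps the second, and there is no other overlap.
\end{example}

\section{Deep Reflexive Splitting}\label{sec:split}

Fix a clause set $N$ and a number $d>\dep(N)$. The split signature has one symbol for each $d$-type, of the same kind and arity as the root symbol of that type. It also has a new monadic predicate $S$. The \emph{annotation} of an expression $e=f(t_1,\ldots,t_m)$ is
\[
\widehat e:=\tp_d(e)(\widehat{t_1},\ldots,\widehat{t_m}).
\]

Let $G$ be a ground clause or a ground term. The \emph{roots} of $G$ are its atoms in the first case, and $G$ itself in the second. A \emph{node} of $G$ is an expression $e|_p$ for a root $e$, and its \emph{depth} is the least such $|p|$. Equal subterms are thus one node. For each node $u=f(u_1,\ldots,u_m)$ we take a variable $x_u$ and put
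\[
\ab u:=\begin{cases}\tp_d(u)(\ab{u_1},\ldots,\ab{u_m})&\text{if $u$ has depth less than $d$ in $G$,}\\ x_u&\text{otherwise.}\end{cases}
\]
For a clause $G$, we obtain $\ab G$ by replacing each atom $A$ with $\ab A$. The \emph{guard} $\Gamma_G$ is the conjunction of the atoms $S(\ab t)$, where $t$ ranges over the arguments of the roots.

The \emph{splitting} $\fs_d(N)$ consists of the following clauses, up to renaming of variables.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\textbf{Instance}&\Gamma_G\imp\ab G&\text{for each ground instance $G$ of a clause in $N$,}\\[2pt]
\textbf{Domain}&\Gamma_t\imp S(\ab t)&\text{for each ground term $t$.}
\end{array}
\]
The \emph{relation splitting} $\rs_d(N)$ is simpler. In $\widehat e$ and $\ab u$ only the predicate symbols are replaced by types, and the function symbols are kept. The set consists of the clauses $\ab G$, without guards and without Domain clauses. It thus combines the splitting of relations from \cite{TVW19}, extended to all arities and to depth $d$, with instantiation, which is the refinement step of \cite{TW15}.

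In both cases, a structure $\cB$ for the new signature determines the Herbrand interpretation
\[
\cI_\cB:=\{A\mid A\text{ is a ground atom and }\cB\models\widehat A\}.
\]

\begin{lemma}[Splitting]\label{lem:split}
The sets $\fs_d(N)$ and $\rs_d(N)$ are finite and can be computed from $N$ and $d$. Each is satisfiable if and only if $N$ is. If $\cB$ is a model of either, then $\cI_\cB\models N$.
\end{lemma}
\begin{proof}
Up to renaming, the clause obtained from $G$ is determined by the signs of its literals and by the symbols and equalities at the positions of length at most $2d$ in its roots. There are finitely many candidates for these data. Whether a candidate occurs is an existential statement about equations and disequations between ground terms, and such statements are decidable \cite{CL89}.

Let $G=C\sigma$ with $C\in N$. Since $d>\dep(N)$, replacing every type in $\ab G$ by its root symbol gives an instance of $C$. Hence a model of $N$ becomes a model of both sets if each type is interpreted like its root symbol and $S$ is true everywhere.

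Conversely, let $\cB\models\fs_d(N)$. Assign to each $x_u$ the value of $\widehat u$. Then $\ab u$ has the value of $\widehat u$ for every node $u$. The Domain clauses give $\cB\models S(\widehat t\,)$ for all ground terms $t$, by induction on $t$. So the guards are true under this assignment, and the Instance clause for $G$ gives $\cI_\cB\models G$. For $\rs_d(N)$ the argument is the same, without the guards.
\end{proof}

\section{Finite Models of Split Clause Sets}\label{sec:fin}

Let $\cA$ be an automaton with $\cI(\cA)\models N$. For large $d$, a type decides all tests of $\cA$. It is therefore tempting to take $Q$ as the domain and the rules as function tables. This does not work.

\begin{example}
Take the rules
\[
c\imp q,\qquad f(q,q)\xrightarrow{1\approx2}q',\qquad f(q,q)\xrightarrow{1\not\approx2}q_{\mathrm{bad}}.
\]
Every other left-hand side over $f$ has target $q_{\mathrm{bad}}$ if it contains $q_{\mathrm{bad}}$, and $q'$ otherwise. Let $P$ hold for $q_{\mathrm{bad}}$. Only $c$ reaches $q$, so no term reaches $q_{\mathrm{bad}}$, and $\neg P(x)$ is true. In a split clause, however, two different variables below an irreflexive copy of $f$ may both take the value $q$. The tables then produce $q_{\mathrm{bad}}$ and pass it to the root, however large $d$ is.
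\end{example}

The tables ignore the equalities that a state forces on its terms. We record these as follows. For $k\geq0$, a \emph{$k$-equation} is an equation $p\approx p'$ or $p\approx s$ with $|p|,|p'|\leq k$ and an arbitrary ground term $s$. The \emph{closure} $\cl_k(q)$ of a state $q$ is the set of ground terms $v$ with this property:
\begin{quote}
for every finite set $\Phi$ of $k$-equations violated by $v$, some ground term $t$ with $\chi(t)=q$ violates all of $\Phi$.
\end{quote}
Clearly $v\in\cl_k(\chi(v))$. There are infinitely many $k$-equations, but only finitely many of them matter.

\begin{lemma}\label{lem:finite}
For every $k$ there is $d_0$ such that, for all $d\geq d_0$ and all $q\in Q$, membership of $v$ in $\cl_k(q)$ depends only on $\tp_d(v)$.
\end{lemma}
\begin{proof}
A set \emph{hits} a family of sets if it intersects every member.

\smallskip\noindent\textit{Claim.} For every family $\cM$ of sets with at most $b$ elements each, there is a finite set $W$ such that, whenever a finite set $\Phi$ hits $\cM$, so does $\Phi\cap W$.

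\smallskip\noindent\textit{Proof of the claim.} We use induction on $b$. If $b=0$, or if no finite set hits $\cM$, take $W=\emptyset$. Otherwise let the finite set $\Phi_0$ hit $\cM$. For $a\in\Phi_0$, the induction hypothesis gives a set $W_a$ for the family $\cM_a=\{M\setminus\{a\}\mid a\in M\in\cM\}$. Let $W$ be the union of $\Phi_0$ and all $W_a$. Suppose that the finite set $\Phi$ hits $\cM$. Consider $M\in\cM$ and choose $a\in M\cap\Phi_0$. If $a\in\Phi$, then $a\in\Phi\cap W\cap M$. If $a\notin\Phi$, then $\Phi$ hits $\cM_a$, so $\Phi\cap W_a$ intersects $M$. \hfill$\Diamond$

\smallskip
The number of $k$-equations satisfied by a ground term is bounded, because it has boundedly many positions of length at most $k$ and one subterm at each. Let $\cM$ contain, for every term of state $q$, the set of $k$-equations that it satisfies. Take $W$ from the claim. By definition, $v\notin\cl_k(q)$ if and only if some finite set of equations violated by $v$ hits $\cM$. This holds if and only if the equations in $W$ violated by $v$ hit $\cM$. For large $d$, the type $\tp_d(v)$ decides all equations in $W$. As $Q$ is finite, one $d_0$ serves for all states.
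\end{proof}

The next lemma turns a labelling of terms by states, which need not agree with $\chi$, into the true labelling of other terms.

\begin{lemma}[Replacement]\label{lem:replace}
Let $k\geq0$, let $Y\subseteq V$ and $Z$ be finite sets of ground terms, and let $\kappa\colon V\to Q$. Suppose that for every $u=f(u_1,\ldots,u_m)\in Y$ we have $u_1,\ldots,u_m\in V$ and a rule $r_u$ whose tests use positions of length at most $k$. Assume:
\begin{enumerate}[label=(\roman*)]
\item $r_u$ has left-hand side $f(\kappa(u_1),\ldots,\kappa(u_m))$ and target $\kappa(u)$, and $u$ satisfies its tests;
\item $u|_o\in Y$ for every proper prefix $o$ of a position in an equality test of $r_u$;
\item $v\in\cl_k(\kappa(v))$ for every $v\in V\setminus Y$.
\end{enumerate}
Then there is an injective map $\mu$ from $V$ to the ground terms such that
\begin{enumerate}[label=(\alph*)]
\item $\mu(f(u_1,\ldots,u_m))=f(\mu(u_1),\ldots,\mu(u_m))$ whenever $f(u_1,\ldots,u_m)\in Y$;
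\item $\chi(\mu(u))=\kappa(u)$ for all $u\in V$;
\item $\mu(u)\in Z$ implies $\mu(u)=u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\in V\setminus Y$ let $v^\circ$ be a variable $y_v$. For $u=f(u_1,\ldots,u_m)\in Y$ let $u^\circ=f(u_1^\circ,\ldots,u_m^\circ)$. The substitution $\sigma_0$ that maps each $y_v$ to $v$ satisfies $u^\circ\sigma_0=u$ for all $u\in V$.

Let $U=\{u^\circ\mid u\in V\}\cup Z$. A \emph{comparison} is a tuple $(w,p,w',p')$ with $w,w'\in U$ and $|p|,|p'|\leq k$, where the letters of $p$ and $p'$ do not exceed the largest arity. It \emph{holds} under a grounding substitution $\sigma$ if $w\sigma|_p$ and $w'\sigma|_{p'}$ exist and are equal. Call it \emph{forbidden} if it does not hold under $\sigma_0$. There are finitely many comparisons.

Starting from $\sigma_0$, we treat the variables $y_v$ one after another. We change the image of $y_v$ from $v$ to a term $t$ with $\chi(t)=\kappa(v)$, in such a way that still no forbidden comparison holds. To see that this is possible, fix the current images of the other variables. As a function of $t$, each side of a comparison has one of three forms. It is undefined for all $t$, or it is $s[t]$ for a term $s[y_v]$ with no other variable, or it is $t|_o$ for a position $o$ with $1\leq|o|\leq k$. A forbidden comparison fails for $t=v$. If it holds for any $t$ at all, it is of one of the following kinds.
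\begin{itemize}
\item $s[t]=s'[t]$. The terms $s$ and $s'$ differ, so their most general unifier maps $y_v$ to a ground term $s_0$. The comparison holds exactly if $t$ satisfies $\epsilon\approx s_0$.
\item $t|_o=s[t]$, or symmetrically. The term $s$ is ground, since otherwise $s[t]$ is larger than $t|_o$. The comparison holds exactly if $t$ satisfies $o\approx s$.
\item $t|_o=t|_{o'}$. The comparison holds exactly if $t$ satisfies $o\approx o'$.
\end{itemize}
So it suffices that $t$ violates finitely many $k$-equations, all of which $v$ violates. By~(iii) there is such a term with state $\kappa(v)$.

Let $\sigma$ be the final substitution and put $\mu(u)=u^\circ\sigma$. Then~(a) holds by definition. Injectivity and~(c) follow from the forbidden comparisons with $p=p'=\epsilon$.

We prove~(b) by induction on $u$. For $u\notin Y$ it holds by the choice of $\sigma$. Let $u\in Y$. The arguments of $\mu(u)$ have the states required by $r_u$. For a disequality test $p\not\approx p'$ of $r_u$, the comparison $(u^\circ,p,u^\circ,p')$ is forbidden by~(i), so $\mu(u)$ satisfies the test. For an equality test $p\approx p'$ of $r_u$, conditions~(i), (ii) and~(a) give
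\[
\mu(u)|_p=\mu(u|_p)=\mu(u|_{p'})=\mu(u)|_{p'}.
\]
Hence $\mu(u)$ reaches $\kappa(u)$ by the rule $r_u$.
\end{proof}

\begin{lemma}\label{lem:top}
In the situation of Lemma~\ref{lem:replace}, let $G$ be a ground term or a ground clause and let $\ell\geq1$. Suppose that $e|_p\in Y$ for all roots $e$ of $G$ and all positions $p$ of $e$ with $1\leq|p|\leq\ell$. For a root $e=f(t_1,\ldots,t_m)$ put $e^\mu=f(\mu(t_1),\ldots,\mu(t_m))$. Then $\tp_\ell(e^\mu)=\tp_\ell(e)$. Moreover, if $G$ is a ground instance of $C\in N$ and $\ell\geq\dep(N)$, then replacing each atom $A$ by $A^\mu$ gives a ground instance $G^\mu$ of $C$.
\end{lemma}
\begin{proof}
By~(a), $e$ and $e^\mu$ have the same symbols at the positions of length at most $\ell$, and $e^\mu|_p=\mu(e|_p)$ for $1\leq|p|\leq\ell$. Since $\mu$ is injective, the types agree. If $G=C\sigma$, then~(a) gives $G^\mu=C\sigma'$ with $x\sigma'=\mu(x\sigma)$.
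\end{proof}

We now construct the finite model. Let $\cA$ be overlap-acyclic with $\rho$ rules. Choose $k\geq1$ at least as large as $\dep(N)$ and as the length of every position in a test. Take $d_0$ from Lemma~\ref{lem:finite}, and let
\[
d\geq d_0,\qquad d>k(\rho+1).
\]
For an expression $e$ with root symbol $f$ and states $q_1,\ldots,q_m$, the \emph{selected rule} is the first rule with left-hand side $f(q_1,\ldots,q_m)$ whose tests $e$ satisfies, if there is one. The states need not be those of the arguments of $e$.

The structure $\cB$ has domain $Q\uplus\{\bot\}$, and $S^\cB=Q$. For a ground term $t$ put
\[
\tp_d(t)^\cB(q_1,\ldots,q_m):=
\begin{cases}
q&\text{if all $q_i\in Q$, the selected rule has target $q$, and $t\in\cl_k(q)$,}\\
\bot&\text{if there is no such $q$.}
\end{cases}
\]
For a ground atom $A$, let $\tp_d(A)^\cB$ hold for $(q_1,\ldots,q_m)$ if and only if all $q_i\in Q$ and the selected rule exists and has an accepting target. By the choice of $d$, these definitions depend only on the types.

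\begin{lemma}\label{lem:lift}
Let $G$ be a ground term or a ground clause, and let $\beta$ be an assignment with $\cB,\beta\models\Gamma_G$. Then there are $Y$, $V$, $\kappa$ and rules $r_u$ that satisfy the hypotheses of Lemma~\ref{lem:replace}, such that $\kappa(u)$ is the value of $\ab u$ under $\beta$, and $Y$ contains $e|_p$ for all roots $e$ and all positions $p$ of $e$ with $1\leq|p|\leq k$.
\end{lemma}
\begin{proof}
Let $u$ be a node of depth between $1$ and $d$, and let $\kappa(u)$ be the value of $\ab u$. Following a shortest position of $u$ shows that $\ab u$ occurs in $\Gamma_G$. Every function of $\cB$ returns $\bot$ if one of its arguments is $\bot$. As the guard is true, $\kappa(u)\in Q$. If the depth of $u$ is less than $d$, then $\ab u$ has root symbol $\tp_d(u)$. In this case the definition of $\cB$ provides a rule $r_u$ that satisfies~(i), and it also gives $u\in\cl_k(\kappa(u))$.

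A \emph{chain} is a sequence $u_0,\ldots,u_j$ of nodes in which $u_0$ has depth between $1$ and $k$, and each $u_{i+1}$ is $u_i|_o$ for a non-empty proper prefix $o$ of a position in an equality test of $r_{u_i}$. The node $u_i$ has depth at most $k(i+1)$. So for $i\leq\rho$, rules are defined at $u_i$ and at all nodes on the way from $u_{i-1}$ to $u_i$. By~(i), these rules witness that $r_{u_{i-1}}$ overlaps $r_{u_i}$. A chain with $j=\rho$ would repeat a rule and hence give a cycle of overlaps. Therefore $j<\rho$ in every chain.

Let $Y$ be the set of nodes that occur in chains, and let $V$ consist of $Y$ and the arguments of its members. Then~(ii) holds by construction. All members of $V$ have depth at most $k\rho+1<d$, so~(i) and~(iii) hold by the first paragraph.
\end{proof}

\begin{theorem}[Completeness of Splitting]\label{thm:main}
Let $\cA$ be a deterministic, complete and overlap-acyclic automaton with $n$ states, and let $N$ be a clause set with $\cI(\cA)\models N$. For all sufficiently large $d$, the set $\fs_d(N)$ has a model $\cB$ with $n+1$ elements such that $\cI_\cB=\cI(\cA)$.
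\end{theorem}
\begin{proof}
We use the structure $\cB$ defined above.

\smallskip\noindent\textit{Domain clauses.} Let $t=f(t_1,\ldots,t_m)$ and $\cB,\beta\models\Gamma_t$. Apply Lemma~\ref{lem:lift} with $G=t$. Let $\Phi$ be a finite set of $k$-equations violated by $t$, and let $Z$ consist of all subterms of the ground terms in $\Phi$. Take $\mu$ from Lemma~\ref{lem:replace}. The arguments of $t^\mu$ have the states $\kappa(t_1),\ldots,\kappa(t_m)$. By Lemma~\ref{lem:top}, $t^\mu$ and $t$ have the same $k$-type, so they satisfy the same tests. Since $t^\mu$ reaches a state, there is a selected rule for $t$ and $\kappa(t_1),\ldots,\kappa(t_m)$. Its target $q$ does not depend on $\Phi$, and $\chi(t^\mu)=q$.

We check that $t^\mu$ violates all of $\Phi$. For equations $p\approx p'$ this follows from the equality of the $k$-types. Suppose that $t^\mu$ satisfies an equation $p\approx s$ from $\Phi$. If $p\neq\epsilon$, then $\mu(t|_p)=s\in Z$, so $t|_p=s$ by~(c). If $p=\epsilon$, then every $\mu(t_i)$ lies in $Z$, so $t=t^\mu=s$ by~(c). Both cases contradict the choice of $\Phi$. As $\Phi$ was arbitrary, $t\in\cl_k(q)$. Hence $\ab t$ has the value $q$, and $\cB,\beta\models S(\ab t)$.

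\smallskip\noindent\textit{Instance clauses.} Let $G$ be a ground instance of $C\in N$, and let $\cB,\beta\models\Gamma_G$. Apply Lemmas~\ref{lem:lift} and~\ref{lem:replace}, with $Z=\emptyset$. For an atom $A=R(t_1,\ldots,t_m)$ of $G$, the atom $A^\mu$ satisfies the same tests as $A$, and its arguments have the states $\kappa(t_1),\ldots,\kappa(t_m)$. So the selected rule for $A$ and these states exists, and its target is $\chi(A^\mu)$. Therefore
\[
\cB,\beta\models\ab A\quad\text{if and only if}\quad A^\mu\in\cI(\cA).
\]
By Lemma~\ref{lem:top}, $G^\mu$ is a ground instance of $C$, so it is true in $\cI(\cA)$. Hence $\cB,\beta\models\ab G$.

\smallskip\noindent\textit{The represented model.} Since $t\in\cl_k(\chi(t))$ for every ground term $t$, induction shows that $\widehat t$ has the value $\chi(t)$ in $\cB$. It follows that $\cB\models\widehat A$ if and only if $\chi(A)$ is accepting.
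\end{proof}

If the function symbols are not split, guards are unnecessary and the converse holds as well.

\begin{theorem}[Exact Power of Relation Splitting]\label{thm:rel}
A clause set $N$ has a Herbrand model that is a CARM if and only if $\rs_d(N)$ has a finite model for some $d>\dep(N)$. If the model is given as in Lemma~\ref{lem:local}, by $k\geq\dep(N)$ and an algebra with $n$ elements, then $\rs_d(N)$ has a model with at most $n$ elements for every $d\geq k+n+1$.
\end{theorem}
\begin{proof}
If $\cB$ is a finite model of $\rs_d(N)$, then $\cI_\cB$ is a model of $N$ by Lemma~\ref{lem:split} and a CARM by Lemma~\ref{lem:local}.

Conversely, let $\cI\models N$ be given by $k$ and an algebra as stated. We may assume that every element is the value of a ground term. We regard the tables as rules without tests and write $\chi(t)$ for the value of $t$. Expand the algebra to a structure $\cB$ as follows. The predicate $\tp_d(A)$ holds for $(q_1,\ldots,q_m)$ if and only if $\cI$ contains an atom that has the $k$-type of $A$ and arguments with these values.

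Let $G$ be a ground instance of $C\in N$ and let $\beta$ be an assignment. Let $Y$ be the set of nodes of depth between $1$ and $k$, and let $V$ consist of $Y$ and the arguments of its members. Let $\kappa(u)$ be the value of $\ab u$ under $\beta$. We apply Lemma~\ref{lem:replace} with $0$ in place of its parameter $k$ and with $Z=\emptyset$. Conditions~(i) and~(ii) are immediate.

For~(iii), let $v\in V\setminus Y$. If infinitely many terms have the value $\kappa(v)$, then $v\in\cl_0(\kappa(v))$. Otherwise all terms with this value have height less than $n$, since a higher term repeats a value on a branch and can be pumped. Replace each variable $x$ in $\ab v$ by a ground term with value $\beta(x)$. The resulting term $v^*$ has value $\kappa(v)$, so its height is less than $n$. The node $v$ has depth at most $k+1$ and $d\geq k+n+1$, so $v$ and $v^*$ have the same symbols at all positions of length less than $n$. Thus $v=v^*$ and $\chi(v)=\kappa(v)$. Again $v\in\cl_0(\kappa(v))$.

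Now Lemma~\ref{lem:top} applies with $\ell=k$. For each atom $A$ of $G$, the atom $A^\mu$ has the $k$-type of $A$, and its arguments have the same values as those of $\ab A$ under $\beta$. Hence $\cB,\beta\models\ab A$ if and only if $A^\mu\in\cI$. Since $G^\mu$ is a ground instance of $C$, we obtain $\cB,\beta\models\ab G$.
\end{proof}

\section{Model Finding by Splitting}\label{sec:find}

Theorem~\ref{thm:main} yields a procedure in which the depth of the splitting is the only thing that is refined. For $d=\dep(N)+1,\dep(N)+2,\ldots$ perform the following two tests. Both reduce to propositional satisfiability.

\smallskip
\noindent\textbf{Refute}\quad If the ground clauses in $\fs_d(N)$ are unsatisfiable, report that $N$ is unsatisfiable.

\smallskip
\noindent\textbf{Model}\quad If $\fs_d(N)$ has a model $\cB$ with at most $d$ elements, return $\cI_\cB$.

\begin{corollary}\label{cor:proc}
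The procedure is sound and refutationally complete. It returns a model for every clause set that has a Herbrand model given by an overlap-acyclic automaton, and in particular for every clause set that has a CARM as a model.
\end{corollary}
\begin{proof}
Soundness is Lemma~\ref{lem:split}. If $N$ is unsatisfiable, then so is a finite set of its ground instances. Let $d$ exceed the heights of their atoms. The corresponding Instance clauses are then ground, and so are the Domain clauses for all their subterms. The latter entail the guards of the former. Since annotation is injective, Refute applies. For the last statement, use Theorem~\ref{thm:main} and Proposition~\ref{prop:classes}, and note that the bound $n+1$ does not grow with $d$.
\end{proof}

The finite structure $\cB$ can be written as an MSLH clause set \cite[Section~4]{TVW19}. So MSLH clause sets over a split signature suffice to certify all the models in Corollary~\ref{cor:proc}. The theorem also shows that overlap-acyclic automata meet the basic requirement on a model representation formalism.

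\begin{corollary}
Given a deterministic, complete and overlap-acyclic automaton $\cA$ and a clause $C$, it is decidable whether $\cI(\cA)\models C$.
\end{corollary}
\begin{proof}
A false ground instance can be found by enumeration. In parallel, search for $d$, at least as large as the length of every position in a test, and for a model $\cB$ of $\fs_d(\{C\})$ of the following form. Its domain and predicates are as in Section~\ref{sec:fin}, and each function maps a tuple of states either to $\bot$ or to the target of the selected rule. There are finitely many candidates for each $d$. In such a model every $\widehat t$ has a value in $Q$ by the Domain clauses, and this value is $\chi(t)$ by induction. Hence $\cI(\cA)=\cI_\cB\models C$. If $C$ is true, the structure from Theorem~\ref{thm:main} ends the search.
\end{proof}

Decidability of emptiness is known for the classes of \cite{BT92,DCC95,CCCDJ94}. The automata of Godoy and Gim\'enez \cite{GG13}, which combine disequality tests with non-overlapping equality patterns, are the closest relatives of overlap-acyclic automata and also have decidable emptiness. The proof above obtains decidability from finite model search alone.

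We turn to the limits of the results. First, function symbols do have to be split.

\begin{proposition}\label{prop:strict}
The set $N_0$ from Section~\ref{sec:intro} has a model given by an overlap-acyclic automaton. It has no CARM as a model, and no $\rs_d(N_0)$ has a finite model.
\end{proposition}
\begin{proof}
By induction on terms, in every Herbrand model $E$ is the identity and $P$ is the set of perfect trees. Tests between the positions $1$ and $2$ suffice to recognize this model. Suppose that it is given by $k$ and an algebra as in Lemma~\ref{lem:local}. Choose perfect trees $s\neq t$ with the same value. Obtain $u$ from $f(s,s)$ and $u'$ from $f(s,t)$ by applying $x\mapsto f(x,x)$ to each $k$ times. Then $u$ and $u'$ have the same value, and $P(u)$ and $P(u')$ have the same $k$-type. But only $u$ is perfect, a contradiction. The last claim follows from Theorem~\ref{thm:rel}.
\end{proof}

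Second, the condition on overlaps cannot be omitted, whatever method is used.

\begin{proposition}\label{prop:pcp}
Let the signature contain a constant, two unary functions, a ternary function and a monadic predicate. No recursively enumerable class of satisfiable clause sets contains all clause sets that have a model $\cI(\cA)$ for some deterministic and complete automaton $\cA$. In particular, Theorem~\ref{thm:main} fails without overlap-acyclicity.
\end{proposition}
\begin{proof}
We use the usual encoding of Post's correspondence problem by equality tests \cite[Chapter~4]{tata}. Let $(u_i,v_i)$ be the word pairs of an instance, read as nestings of the unary functions. Consider the clauses
\[
P(f(c,c,c)),\qquad P(f(w,x,y))\imp P\bigl(f(f(w,x,y),u_i(x),v_i(y))\bigr),\qquad \neg P\bigl(f(f(w,x,y),z,z)\bigr),
\]
with one implication for each $i$. They are satisfiable if and only if the instance has no solution, and in that case the minimal model of the first two kinds of clauses satisfies the last one. In this minimal model, $P(t)$ holds if and only if $t=f(c,c,c)$, or $P(t)$ is an instance of the conclusion of an implication and $P(t|_1)$ holds. This is recognized by an automaton whose states record membership in $P$ and the symbols down to a fixed depth, and whose rules test all equalities down to that depth. A class as in the statement would thus make the unsolvable instances recursively enumerable. Finally, the clause sets for which some splitting has a finite model form a recursively enumerable class of satisfiable sets, by Lemma~\ref{lem:split}.
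\end{proof}

Third, consider the strict ordering without endpoints,
\[
N_<:=\{\neg R(x,x),\quad R(x,g(x)),\quad R(x,y),R(y,z)\imp R(x,z)\},
\]
on which the method of \cite{TVW19} does not terminate. Deeper comparisons for equality do not help here.

\begin{proposition}
No set $\fs_d(N_<)$ has a finite model.
\end{proposition}
\begin{proof}
Let $\cB$ be one. Choose $i<j$ among $2d,4d,6d,\ldots$ such that the annotations of $s=g^i(c)$ and $t=g^j(c)$ have the same value. The atoms $R(s,t)$ and $R(t,s)$ have the same $d$-type, so they have the same truth value in $\cI_\cB$. But $N_<$ entails $R(s,t)$ and $\neg R(t,s)$.
\end{proof}

This limit can be removed by finer types. Let a $d$-type also record, for $|p|,|p'|\leq d$, whether $e|_p$ is a subterm of $e|_{p'}$. Lemma~\ref{lem:split} remains true, because the existential theory of ground terms with the subterm relation is decidable \cite{Ven87}. Theorem~\ref{thm:main} remains true, because $\cB$ can ignore the additional information. Every splitting of $N_<$ then has a model with one element: make $S$ true, and make a copy of $R$ true if and only if its type says that the first argument is a proper subterm of the second.

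\section{Discussion}\label{sec:disc}

Reflexive relation splitting was introduced in \cite{TVW19} for clause sets with a reflexivity axiom. Applied to all symbols and at growing depth, it reduces the search for non-linear Herbrand models to the search for finite models. Splitting relations captures exactly the clause sets that have a CARM as a model. Splitting functions as well is complete for overlap-acyclic automata. These combine the recursion of MSLH clause sets with the non-linearity of constrained atoms, are strictly more expressive than both, and keep clause evaluation decidable.

Like the result of \cite{Pel09}, our theorems assume a complete search for finite models. Unlike it, they use a sequence of clause sets instead of a single one. We have not shown that the particular counterexample-guided refinement of \cite{TW15} finds these finite models. The sets $\fs_d(N)$ grow very quickly, so an implementation would have to split only where a spurious refutation calls for it. A fairness condition under which such lazy splitting stays complete would be the natural next step.

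Two further questions remain open. The proof of Lemma~\ref{lem:finite} gives no explicit bound on the depth in Theorem~\ref{thm:main}, although Theorem~\ref{thm:rel} has one. Also, overlap-acyclicity is a sufficient condition. Proposition~\ref{prop:pcp} shows that some condition is needed, but there may be cyclic overlaps for which splitting is still complete, for instance those that describe lists of equal elements.

\end{document}
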